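# Distribution-Free Minimax Prediction Rates for Nonparametric Function-on-Function Regression with a Bounded Covariate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wang, Dong, Ma, and Wang (2022) introduced a four-variable smoothing spline ANOVA (SS ANOVA) model for function-on-function regression and bounded its error in terms of an assumed eigenvalue exponent. We determine the minimax prediction rate, up to constants, for this model and each of its submodels, over all distributions of a fully observed covariate curve with values in $[0,1]$. The regression function lies in a ball of a tensor product of Sobolev spaces of any orders above $1/2$. The response is observed either completely, with an integrable bound on the conditional error variance, or at $p$ uniform random times, with bounded error variance. When all orders equal $m$, the rate of the full model with $n$ curves is

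$$\left(\frac{\log n}{n}\right)^{2m/(2m+1)}+\left(\frac{\log^2(np)}{np}\right)^{2m/(2m+1)},$$

and the second term is absent for complete curves. At critical combinations of orders, a fractional correction to the logarithmic exponent appears. Penalized least squares attains the rate under the $L_2$ penalty, and under the $L_1$ penalty tuned to the confidence level. The constants can depend on the covariate distribution only through the unpenalized part of the model. No eigenvalue or fourth moment condition is needed.

**KEYWORDS:** Effective dimension; Minimax rate; Phase transition; Reproducing kernel Hilbert space; Smoothing spline ANOVA

## 1. Introduction

Many studies record two curves on each subject and ask how one depends on the other. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent pairs of curves on $[0,1]$. Four familiar models for the conditional mean of $Y(t)$ are:

- the concurrent linear model (CLM), $\alpha(t)+\beta(t)X(t)$;
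- the functional linear model (FLM), $\alpha(t)+\int\beta(s,t)X(s)ds$;
- the nonparametric concurrent model (NCM), $g(t,X(t))$;
- the extended functional linear model (EFLM), $\int g(t,s,X(s))ds$.

Wang et al. (2022) placed all four inside the model

$$Y_i(t)=Lg_0(X_i,t)+\epsilon_i(t),\qquad Lg(X,t)=\int_0^1 g(t,s,X(t),X(s))\,ds. \tag{1}$$

Their main convergence result, Theorem 4.1, states that the $L_2$-penalized estimate satisfies

$$(V+\lambda J)(\hat g-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda), \tag{2}$$

where $V$ is the loss and $J$ the penalty. The best choice of $\lambda$ gives $n^{-r/(r+1)}$. Among other conditions, the theorem assumes that the eigenvalues of $J$ relative to $V$ grow at least like $k^r$ and that the eigenfunctions satisfy a uniform fourth moment bound. Both assumptions involve the unknown law of $X$. The exponent $r$ is not computed, and no lower bound is given.

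Related rates also rest on spectral and fourth moment assumptions. Reimherr, Sriperumbudur, and Taoufik (2018) obtained a rate of the form $n^{-r/(r+1)}$ for the EFLM, extending the scalar response result of Wang and Ruppert (2015). For the FLM, Lian (2015) found the minimax rate for a given spectrum and observed that no smoothness in $t$ is needed. Yan and Yao (2026) obtained the minimax rates of the FLM for discretely observed curves, with phase transitions of the kind that Cai and Yuan (2011) found for a mean function. For general nonlinear operators, Hsing, Huang, and Morimoto (2026) proved consistency without a rate. To our knowledge, the minimax rate of model (1) has not been determined.

Our first contribution is that rate, over all laws of a fully observed $[0,1]$-valued covariate. It covers every SS ANOVA submodel, all Sobolev orders above $1/2$, and any number of uniformly sampled response values, under second moment conditions on the errors. The four arguments of $g$ play different roles.

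- The arguments $X(t)$ and $X(s)$ count as ordinary covariates.
- The argument $t$ affects only the term caused by discrete sampling.
- The argument $s$ gains half a derivative. If it then ties with another argument for the lowest order, the tie costs only a fraction of the usual logarithm.

For complete curves and a common order $m$, the full model has rate $(n^{-1}\log n)^{2m/(2m+1)}$. An ordinary four-way tensor product model has $\log^3n$ in place of $\log n$ (Lin 2000). The fractional exponent comes from an inequality for the Fourier energy of the graph of an arbitrary curve (Lemma S1), which is the main new tool.

Our second contribution is to show that the two penalized estimates of Wang et al. (2022), suitably tuned, attain this rate without their eigenvalue and moment conditions. When their eigenvalue condition does hold, we get the smaller of our rate and theirs. The gain can be a power of $n$ for every covariate law. For example, with order 1 in $t$ and order 2 elsewhere, (2) cannot give better than $n^{-2/3}$, whereas we obtain $(n^{-1}\log n)^{4/5}$.

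Sections 2 and 3 define the model space and the estimates. Section 4 states the results, Section 5 gives examples and comparisons, and Section 6 concludes. All proofs are in the Supplemental Materials that follow.

## 2. Model Space and Estimation

### 2.1. SS ANOVA Models

Number the arguments $(t,s,x,z)$ of $g$ from 1 to 4, and fix real orders $m_1,\ldots,m_4>1/2$. The Sobolev space $W_2^m[0,1]$ consists of the restrictions of functions in $H^m(\mathbb R)$. Write

$$W_2^{m_k}[0,1]=\mathcal H_k^{(0)}\oplus\mathcal H_k^{(1)}\oplus\mathcal H_k^{(2)},$$

where the summands are the constants, the multiples of $y-1/2$, and the smooth part $\{f:\int f=0,\ f(0)=f(1)\}$. We use any equivalent Hilbert norm that makes them orthogonal. For $m_k=2$ this is the usual cubic spline decomposition.

A *block* is an index $B\in\{0,1,2\}^4$. Its space and its set of smooth arguments are

$$\mathcal H_B=\bigotimes_{k=1}^4\mathcal H_k^{(B_k)},\qquad A_B=\{k:B_k=2\}.$$

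The operator $L$ annihilates the blocks with $B_4=0$ and $B_2\neq0$, so we discard them. For any nonempty collection $\mathcal B$ of the remaining blocks, the model space is

$$\mathcal M=\bigoplus_{B\in\mathcal B}\mathcal H_B,$$

with the tensor product norm $\|\cdot\|$. The *full model* is decomposition (7) of Wang et al. (2022). It contains the block $(2,2,2,2)$.

### 2.2. Penalized Least Squares with $L_2$ Penalty

The pairs $(X_i,\epsilon_i)$ are iid jointly measurable processes. Each $X_i$ takes values in $[0,1]$ and is fully observed. We write $p=\infty$ when $Y_i$ is also fully observed. For finite $p\ge1$ we observe $T_{ij}$ and

$$Y_{ij}=Y_i(T_{ij})+e_{ij},\qquad j=1,\ldots,p.$$

Here the $T_{ij}$ are iid uniform on $[0,1]$ and the $e_{ij}$ are iid with mean zero. The times, the measurement errors and the curves are mutually independent. In the two cases the least squares criterion $\ell_n(g)$ is

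$$\frac1n\sum_i\int_0^1\{Y_i(t)-Lg(X_i,t)\}^2dt\qquad\text{or}\qquad\frac1{np}\sum_{i,j}\{Y_{ij}-Lg(X_i,T_{ij})\}^2 .$$

Take any orthogonal decomposition $\mathcal M=\mathcal H_0\oplus\cdots\oplus\mathcal H_q$ with $\mathcal H_0$ finite dimensional, and let $P_j$ be the projection onto $\mathcal H_j$. For fixed $\theta_j>0$, let $\hat g$ minimize

$$\ell_n(g)+\lambda J(g),\qquad J(g)=\sum_{j=1}^q\theta_j^{-1}\|P_jg\|^2. \tag{3}$$

For $p=\infty$ this is criterion (11) of Wang et al. (2022), up to the scaling of $\lambda$. Throughout, we use $\ell_n$ itself, without truncating it to empirical principal components.

## 3. Model Selection

Components can be removed by a penalty of COSSO type (Lin and Zhang 2006). Take a second decomposition $\mathcal M=\tilde{\mathcal H}_0\oplus\cdots\oplus\tilde{\mathcal H}_{\tilde q}$ of the same kind, with projections $\tilde P_v$. Let $d_k$ be the coordinates of $\tilde P_0g$ in an orthonormal basis. For fixed weights $w_{1k}\ge0$ and $w_{2v}>0$, let $\check g$ minimize

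$$\ell_n(g)+\lambda J^*(g),\qquad J^*(g)=\sum_kw_{1k}|d_k|+\sum_{v=1}^{\tilde q}w_{2v}\|\tilde P_vg\|. \tag{4}$$

This is the $L_1$ penalty of Wang et al. (2022), with the ratio of their two tuning parameters held fixed.

Both criteria are convex and continuous. Each is coercive modulo a finite dimensional space along which it is constant, so minimizers exist. Our results hold for every minimizer.

## 4. Statistical Properties

### 4.1. Loss Function and Regularity Conditions

The loss is the prediction error for a new covariate curve,

$$V(g)=E\int_0^1\{Lg(X,t)\}^2dt .$$

The expected second derivative of $\ell_n$ is $2V$, which is how we read the loss in (2). Let $\Omega$ denote the penalty seminorm, that is, $J^{1/2}$ for (3) and $J^*$ for (4).

**Condition 1.** The function $g_0$ belongs to $\mathcal M$ and $\|g_0\|\le b$. The errors satisfy $E\{\epsilon(t)\mid X\}=0$ and $E\{\epsilon(t)^2\mid X\}\le v(t)$ for a nonrandom $v$ with $\int v\le\sigma^2$. If $p<\infty$, then also $v\le\sigma^2$ and $Ee_{ij}^2\le\sigma^2$. Here $b,\sigma>0$ are fixed.

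**Condition 2.** $\|g\|^2\le K\{\Omega(g)^2+V(g)\}$ for all $g\in\mathcal M$.

Condition 2 concerns only the finite dimensional null space $\mathcal N$ of $\Omega$. Indeed, $\Omega(g)$ is equivalent to the distance from $g$ to $\mathcal N$, and $V(g)\le C\|g\|^2$. Hence the condition holds whenever $V$ is positive definite on $\mathcal N$. If $\mathcal N$ is zero, or contains only functions of $t$ such as constants, one $K$ works for all laws of $X$. For a fixed law of $X$ the condition can be dropped altogether (Corollary 4.1).

To state the rate, define the effective orders

$$(a_1,a_2,a_3,a_4)=(m_1,\ m_2+\tfrac12,\ m_3,\ m_4).$$

For a nonempty $A\subset\{1,2,3,4\}$, put

$$\alpha=\min_{k\in A}a_k,\qquad A^*=\{k\in A:a_k=\alpha\},\qquad\nu=|A^*|.$$

Let $\chi=1$ if $2\in A^*$ and $\nu\ge2$, and let $\chi=0$ otherwise. Define

$$\gamma=\nu-1-\frac{\chi}{2\alpha}\ge0,\qquad\psi_A(N)=\left\{\frac{\log^\gamma(eN)}{N}\right\}^{2\alpha/(2\alpha+1)},$$

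with $\psi_\emptyset(N)=1/N$ and $\psi_A(\infty)=0$. The rate of the model $\mathcal M$ is

$$R_{n,p}=\max_{B\in\mathcal B}\left\{\psi_{A_B\setminus\{1\}}(n)+\psi_{A_B}(np)\right\}. \tag{5}$$

In the theorems, $c$ and $C$ are positive constants that depend only on $\mathcal M$, $b$ and $\sigma$ and, for the penalized estimates, on $\Omega$ and $K$.

### 4.2. Convergence Results Under $L_2$ Penalty

**Theorem 4.1.** Assume Conditions 1 and 2. Let $1\le p\le\infty$, $\lambda>0$ and $\delta\in(0,1)$, and suppose that $R_{n,p}\le c\delta$. Then, with probability at least $1-\delta$,

$$(V+\lambda J)(\hat g-g_0)\le C\lambda\left(1+\frac{R_{n,p}}{\delta\lambda}\right)^3 .$$

In particular, $\lambda\asymp R_{n,p}$ gives $(V+\lambda J)(\hat g-g_0)=O_p(R_{n,p})$ as $n\to\infty$.

### 4.3. Convergence Results Under $L_1$ Penalty

**Theorem 4.2.** Assume Conditions 1 and 2. Let $1\le p\le\infty$ and $\delta\in(0,1)$, and suppose that $R_{n,p}\le c\delta$ and $\lambda\ge CR_{n,p}/\delta$. Then, with probability at least $1-\delta$,

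$$(V+\lambda J^*)(\check g-g_0)\le C\lambda .$$

At each fixed confidence level, the tuned $L_1$ estimate therefore has loss of order $R_{n,p}$, and $J^*(\check g-g_0)$ stays bounded. The bound on the latter in Theorem 4.2 of Wang et al. (2022) diverges at least like $\lambda^{-1/2}$.

**Corollary 4.1.** Fix the law of $X$ and allow the constants to depend on it.

(a) Theorems 4.1 and 4.2 hold without Condition 2.

(b) If the eigenvalues of $J$ relative to $V$ satisfy $\rho_k\ge\beta k^r$ for large $k$, with $\beta>0$ and $r>1$, then both theorems hold with $\min\{R_{n,p},n^{-r/(r+1)}\}$ in place of $R_{n,p}$.

Part (b) contains the optimized form of (2), without a fourth moment condition.

### 4.4. Minimax Optimality

Let $\mathcal P$ be the set of all data distributions that satisfy Condition 1. The law of the $[0,1]$-valued process $X$ is unrestricted.

**Theorem 4.3.** For every model space $\mathcal M$ of Section 2.1, every $n\ge1$ and every $1\le p\le\infty$,

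$$\inf_{\tilde g}\sup_{\mathcal P}\Pr\{V(\tilde g-g_0)\ge cR_{n,p}\}\ge\frac14$$

and

$$cR_{n,p}\le\inf_{\tilde g}\sup_{\mathcal P}E\,V(\tilde g-g_0)\le CR_{n,p}.$$

The infima are over all estimators. The lower bounds hold even if the estimator is told the law of $X$.

*Remark.* For the full model and the four models of Section 1, the lower bounds use Gaussian errors independent of $X$. For the full model with equal orders, they use a single covariate law that does not depend on $n$ or $p$, and its paths can be taken infinitely differentiable.

## 5. Examples

**Example 1 (Equal orders).** Let all $m_k=m$ and put $\zeta=2m/(2m+1)$. The NCM consists of the blocks with $B_2=B_4=0$, and the CLM also requires $B_3\le1$. The EFLM consists of the blocks with $B_3=0$, and the FLM also requires $B_4\le1$. Table 1 evaluates (5).

**Table 1.** Minimax rates for $n\geq2$, and the order of $p$ that is necessary and sufficient to reach the rate for complete curves.

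| Model | Rate for $p=\infty$ | Added term for $p<\infty$ | Threshold for $p$ |
|---|---|---|---|
| CLM | $n^{-1}$ | $(np)^{-\zeta}$ | $n^{1/(2m)}$ |
| FLM | $n^{-(2m+1)/(2m+2)}$ | $(np)^{-\zeta}$ | $n^{1/\{4m(m+1)\}}$ |
| NCM, EFLM | $n^{-\zeta}$ | $\{\log(np)/(np)\}^\zeta$ | $\log n$ |
| Full | $(\log n/n)^\zeta$ | $\{\log^2(np)/(np)\}^\zeta$ | $\log n$ |

The first two rows have the forms known from Cai and Yuan (2011) and Yan and Yao (2026). The third shows that, for complete curves, the three-variable EFLM has exactly the univariate rate.

**Example 2 (Critical orders).** Let $p=\infty$, $m_2=3/2$ and $m_3=m_4=2$. For any $m_1>1/2$, the rate is $n^{-4/5}(\log n)^{3/5}$ in the EFLM and $n^{-4/5}(\log n)^{7/5}$ in the full model. Treating $s$ as an ordinary variable of order $m_2+1/2$ would give the larger logarithmic exponents $4/5$ and $8/5$.

**Example 3 (Comparison with eigenvalue bounds).** Let $p=\infty$. The eigenvalue condition behind (2) implies that every $k$-dimensional subspace of $\mathcal M$ contains a nonzero $g$ with $V(g)\le Ck^{-r}\|g\|^2$.

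In the full model with equal orders, Lemma S4 gives one law of $X$ and, for each $h$, a subspace of dimension of order $2^hh^2$ on which $V(g)\ge c2^{-2mh}\|g\|^2$. For this law the condition forces $r<2m$, so (2) misses the minimax rate for every admissible $r$. Replacing $\lambda^{-1/r}$ in (2) by the exact effective dimension would still give no better than $(n^{-1}\log^2n)^\zeta$.

Next suppose that $m_1<\min(m_2+1/2,m_3,m_4)$. For the main effect of $t$ we have $V(g)=\int g^2$, which forces $r\le2m_1$ for every law of $X$. The bound (2) is then at least $n^{-2m_1/(2m_1+1)}$, and this exceeds $R_{n,\infty}$ by a power of $n$. The same comparison applies to the bound of Reimherr, Sriperumbudur, and Taoufik (2018) for the EFLM in these spaces.

## 6. Conclusion and Discussion

Under Condition 1, formula (5) is the distribution-free minimax prediction rate for every SS ANOVA submodel of (1), and suitably tuned penalized least squares attains it.

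The rate is a worst case, and a particular covariate law may allow a faster one. The tuning depends on the orders and on the fitted model, and we do not prove selection consistency. We also make no claim about the $L^2$ error of individual components. In the full model, $V$ does not dominate the $L^2$ norm for any law of $X$: the functions $\cos(2\pi js)(z-1/2)$ have constant $L^2$ norm, while their loss tends to zero by the Riemann–Lebesgue lemma. Discretely observed covariate curves remain to be studied.

## Supplemental Materials

### S1. An Energy Inequality

Fix a block $B$. For $k\in A_B$, put $f_{k,j}(y)=e^{\mathrm i\pi jy}$ for $j\in\mathbb Z$. For $k\notin A_B$, allow only $j=0$, and let $f_{k,0}$ be $1$ or $y-1/2$ according to $B_k$. All these functions are bounded by 1.

There is a bounded linear extension from $W_2^m[0,1]$ to the Sobolev space of 2-periodic functions. Taking tensor products of these extensions, every $g\in\mathcal H_B$ has an expansion

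$$g=\sum_{\mathbf j}g_{\mathbf j}\bigotimes_kf_{k,j_k},\qquad\sum_{\mathbf j}|g_{\mathbf j}|^2\prod_k(1+|j_k|)^{2m_k}\le C\|g\|^2, \tag{S1}$$

with coefficients linear in $g$. The series converges absolutely and uniformly because $m_k>1/2$. Hence

$$Lg(X,t)=\sum_{\mathbf j}g_{\mathbf j}\,f_{1,j_1}(t)\,f_{3,j_3}(X(t))\,F(j_2,j_4), \tag{S2}$$

where $F(j,j')=\int_0^1f_{2,j}(s)f_{4,j'}(X(s))ds$. Set $F=0$ at indices that are not allowed.

Let $\Lambda_0=\{0\}$ and $\Lambda_u=\{j:2^{u-1}\le|j|<2^u\}$ for $u\geq1$, so that $|\Lambda_u|=2^u$. Define

$$\mathcal E(u,l)=2^{-l}\sum_{j\in\Lambda_u}\sum_{j'\in\Lambda_l}|F(j,j')|^2 .$$

**Lemma S1.** For every measurable $X:[0,1]\to[0,1]$ and all integers $l_0\ge l_1\ge\cdots\ge l_M\ge0$,

$$\sum_{u=0}^M\mathcal E(u,l_u)\le50 .$$

*Proof.* If $2\notin A_B$, only $u=0$ contributes, and that term is at most 1. If $2\in A_B$ and $4\notin A_B$, the sum is at most $\sum_j|F(j,0)|^2\le2$ by Parseval's identity.

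Now let $2,4\in A_B$. On $[-1,1]$ consider the Poisson and triangular kernels

$$\kappa_u(y)=\sum_je^{-|j|2^{-u}}e^{\mathrm i\pi jy},\qquad\eta_l(y)=(1-2^l|y|)_+=\sum_{j'}\hat\eta_l(j')e^{\mathrm i\pi j'y}.$$

Here $\kappa_u\ge0$, $\int_{-1}^1\kappa_u=2$, and $\hat\eta_l(j')=2^{-l-1}\operatorname{sinc}^2(\pi j'2^{-l-1})$ with $\operatorname{sinc}y=\sin y/y$. Put $Q(-1,l)=0$ and, for $u\ge0$,

$$Q(u,l)=\int_0^1\!\!\int_0^1\kappa_u(s-s')\,\eta_l(X(s)-X(s'))\,ds\,ds'=\sum_{j,j'}e^{-|j|2^{-u}}\hat\eta_l(j')|F(j,j')|^2 .$$

The integral shows that $0\le Q\le2$ and that $Q$ is nonincreasing in $l$. In the series, every term is nondecreasing in $u$.

For $j\in\Lambda_u$, the weight $e^{-|j|2^{-u}}$ exceeds its value at $u-1$ by at least $1/5$. This is clear for $u=0$, where the earlier weight is taken as zero. For $u\geq1$ it follows from $e^{-y}-e^{-2y}\ge1/5$ on $[1/2,1]$. For $j'\in\Lambda_l$ we have $\hat\eta_l(j')\ge2^{1-l}/\pi^2\ge2^{-l}/5$. Therefore, with $l_{-1}=l_0$,

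$$\mathcal E(u,l_u)\le25\{Q(u,l_u)-Q(u-1,l_u)\}\le25\{Q(u,l_u)-Q(u-1,l_{u-1})\}.$$

The sum of the right sides telescopes to $25Q(M,l_M)\le50$. ∎

### S2. Effective Dimensions

Let $\phi_t=\phi_t(X)\in\mathcal M$ represent the functional $g\mapsto Lg(X,t)$. Then $\|\phi_t\|\le C$, and $V(g)=\langle g,\Gamma g\rangle$ for $\Gamma=E\int\phi_t\otimes\phi_t\,dt$.

We also need these objects with $t$ held fixed. Let $\mathcal M^\circ$ be the external direct sum over $B\in\mathcal B$ of the spaces $\bigotimes_{k=2}^4\mathcal H_k^{(B_k)}$. Let $\phi_t^\circ\in\mathcal M^\circ$ represent the functional $(f_B)\mapsto\sum_B\int f_B(s,X(t),X(s))ds$, and put $\Gamma_t=E(\phi_t^\circ\otimes\phi_t^\circ)$.

With $\alpha$ and $\gamma$ as in Section 4.1, define

$$D_A(\mu)=\mu^{-1/(2\alpha)}\log^\gamma(e+1/\mu),\qquad D_\emptyset(\mu)=1 .$$

**Lemma S2.** For every law of $X$, every $t$ and every $\mu>0$,

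$$\operatorname{tr}\{\Gamma(\Gamma+\mu)^{-1}\}\le C\sum_{B\in\mathcal B}D_{A_B}(\mu),\qquad\operatorname{tr}\{\Gamma_t(\Gamma_t+\mu)^{-1}\}\le C\sum_{B\in\mathcal B}D_{A_B\setminus\{1\}}(\mu).$$

The first step of the proof bounds the trace by finite rank approximation. This is a known device; see Janz, Akhavan, and Tsybakov (2026) for design-free bounds of this type.

*Proof.* We prove the first inequality. The proof of the second is the same with the first coordinate deleted.

*Step 1: reduction to a sum.* A level of the block $B$ is a vector $\mathbf u$ of nonnegative integers with $u_k=0$ for $k\notin A_B$. It indexes the $2^{|\mathbf u|}$ coefficients with $j_k\in\Lambda_{u_k}$, where $|\mathbf u|=\sum u_k$. Put $\bar{\mathcal E}=E\mathcal E$, which also satisfies Lemma S1. Call $(B,\mathbf u)$ large if $2^{-2\mathbf a\cdot\mathbf u}\bar{\mathcal E}(u_2,u_4)>\mu$.

Let $\mathcal F\subset\mathcal M$ be the subspace on which the coefficients of all large pairs vanish. Its real codimension is at most $2\sum_{\rm large}2^{|\mathbf u|}$. By (S1), (S2) and the Cauchy–Schwarz inequality,

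$$\|P_{\mathcal F}\phi_t\|^2\le C\sum_{\rm not\ large}2^{-2\mathbf m\cdot\mathbf u+u_1+u_3+u_4}\,\mathcal E(u_2,u_4).$$

The exponent equals $|\mathbf u|-2\mathbf a\cdot\mathbf u$. The operator $\Gamma(\Gamma+\mu)^{-1}$ is bounded above both by the identity and by $\Gamma/\mu$. We use the first bound on a basis of $\mathcal F^\perp$ and the second on a basis of $\mathcal F$. This shows that the trace is at most $C\sum_BS_B$, where

$$S_B=\sum_{\mathbf u}2^{|\mathbf u|}\min\{1,\ 2^{-2\mathbf a\cdot\mathbf u}\bar{\mathcal E}(u_2,u_4)/\mu\}.$$

*Step 2: use of Lemma S1.* Let $A=A_B$. If $A$ is empty, then $S_B\le1$. Otherwise write $\mathbf u=\mathbf v+\mathbf w$, with $\mathbf v$ supported on $A^*$ and $\mathbf w$ on $A\setminus A^*$. At most $(h+1)^{\nu-1}$ vectors $\mathbf v$ have $|\mathbf v|=h$. We claim that, for fixed $\mathbf w$,

$$\sum_{|\mathbf v|=h}\bar{\mathcal E}(u_2,u_4)\le50(h+1)^{\nu-1-\chi}.$$

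For $\chi=0$ this holds because each term is at most 50. For $\chi=1$, choose $k\in A^*\setminus\{2\}$ and fix the other $\nu-2$ coordinates of $\mathbf v$, which can be done in at most $(h+1)^{\nu-2}$ ways. Then $u_2+u_k$ is fixed, so $u_4$ is a nonincreasing function of $u_2$, and Lemma S1 proves the claim.

It follows that $S_B\le C\sum_{\mathbf w}2^{|\mathbf w|}G(\mu2^{2\mathbf a\cdot\mathbf w})$, where

$$G(y)=\sum_{h\ge0}2^h(h+1)^{\nu-1}\min\{1,\ 2^{-2\alpha h}(h+1)^{-\chi}/y\}.$$

*Step 3: summation.* For $y>1$ we have $G(y)\le C/y\le CD_A(y)$, because $2\alpha>1$. For $y\le1$, let $h_0$ be the largest $h$ with $2^{2\alpha h}(h+1)^\chi y\le1$. When $h>h_0$ the minimum is at most $2^{-2\alpha(h-h_0-1)}$. Hence

$$G(y)\le C2^{h_0}(h_0+1)^{\nu-1}\le Cy^{-1/(2\alpha)}(h_0+1)^{\nu-1-\chi/(2\alpha)}\le CD_A(y).$$

Therefore $S_B\le CD_A(\mu)\sum_{\mathbf w}2^{|\mathbf w|-\mathbf a\cdot\mathbf w/\alpha}$. The last series converges because $a_k>\alpha$ on $A\setminus A^*$. ∎

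### S3. Proofs of the Upper Bounds

For $p=\infty$, put

$$\hat\Gamma=\frac1n\sum_i\int\phi_t(X_i)\otimes\phi_t(X_i)\,dt,\qquad W=\frac1n\sum_i\int\epsilon_i(t)\phi_t(X_i)\,dt.$$

For $p<\infty$, replace the integrals by averages over $T_{i1},\ldots,T_{ip}$, and add $e_{ij}$ to $\epsilon_i(T_{ij})$. With $V_n(g)=\langle g,\hat\Gamma g\rangle$,

$$\ell_n(g_0+\Delta)-\ell_n(g_0)=V_n(\Delta)-2\langle W,\Delta\rangle. \tag{S3}$$

For $\mu>0$ let $\|g\|_+^2=V(g)+\mu\|g\|^2$. Its dual norm is $\|f\|_-=\|(\Gamma+\mu)^{-1/2}f\|$. As in the operator analysis of ridge regression (Caponnetto and De Vito 2007), we control

$$Z_1=\|W\|_-,\qquad Z_2=\|(\Gamma+\mu)^{-1/2}(\hat\Gamma-\Gamma)\|_{\rm HS},$$

where HS denotes the Hilbert–Schmidt norm.

**Lemma S3.** Under Condition 1, the choice $\mu=R_{n,p}$ gives $E(Z_1^2+Z_2^2)\le C\mu$.

*Proof.* Put $q_t=\|(\Gamma_t+\mu)^{-1/2}\phi_t^\circ\|^2$, $N^\circ=\sup_tEq_t$ and $N^\bullet=E\int\|\phi_t\|_-^2dt$. The quantities $N^\bullet$ and $Eq_t$ are the two traces in Lemma S2.

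For $g=\sum_Bg_B$, let $g^t=(g_B(t,\cdot))_B\in\mathcal M^\circ$. Point evaluation is bounded, so $\|g^t\|\le C\|g\|$. Since $Lg(X,t)=\langle g^t,\phi_t^\circ\rangle$, we have

$$|Lg(X,t)|^2\le q_t\langle g^t,(\Gamma_t+\mu)g^t\rangle,\qquad\int\langle g^t,(\Gamma_t+\mu)g^t\rangle dt\le C\|g\|_+^2.$$

The Cauchy–Schwarz inequality in $t$ and duality now give, for every $\xi\in L^2[0,1]$,

$$\Big\|\int\xi(t)\phi_t\,dt\Big\|_-^2\le C\int\xi(t)^2q_t\,dt. \tag{S4}$$

This carries the observation of Lian (2015) about the argument $t$ over to penalties that also smooth in $t$.

The vector $W$ is an average of $n$ independent centered terms. For $p=\infty$, (S4) gives $nEZ_1^2\le C\int v(t)Eq_t\,dt\le CN^\circ$. For $p<\infty$, condition on $(X_i,\epsilon_i)$. The $p$ summands of curve $i$ are then iid with mean $\int\epsilon_i(t)\phi_t\,dt$. Their conditional variance adds at most

$$p^{-1}E[\{\epsilon(T)+e\}^2\|\phi_T\|_-^2]\le2\sigma^2N^\bullet/p.$$

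For an orthonormal basis $(g_l)$ of $\mathcal M$, we have $Z_2^2=\sum_l\|(\hat\Gamma-\Gamma)g_l\|_-^2$. Bound each variance by the uncentered second moment, and repeat the preceding calculation with $\xi_l(t)=\langle g_l,\phi_t\rangle$ in place of the error. Because $\sum_l\xi_l(t)^2=\|\phi_t\|^2\le C$, the same bound results. Thus

$$E(Z_1^2+Z_2^2)\le C\left(\frac{N^\circ}{n}+\frac{N^\bullet}{np}\right).$$

Finally, $D_A$ is nonincreasing and $D_A(\psi_A(N))/N\le C\psi_A(N)$. Lemma S2 and (5) complete the proof. ∎

**Two uniform inequalities.** We have $|V(g)-V_n(g)|\le Z_2\|g\|\|g\|_+\le(\|g\|_+^2+Z_2^2\|g\|^2)/2$. Therefore

$$\|g\|_+^2\le2V_n(g)+(2\mu+Z_2^2)\|g\|^2\quad\text{for all }g\in\mathcal M. \tag{S5}$$

Take $\mu=R_{n,p}$ and $\tau=C_0\mu/\delta$ with $C_0$ large. By Lemma S3 and Markov's inequality, the event $\{Z_1^2+Z_2^2+2\mu\le\tau\}$ has probability at least $1-\delta$. The assumption $R_{n,p}\le c\delta$ ensures that $K\tau\le1/2$. On this event, (S5) and Condition 2 give

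$$V(g)\le\|g\|_+^2\le4V_n(g)+2K\tau\,\Omega(g)^2. \tag{S6}$$

Since $|\langle W,g\rangle|\le\sqrt\tau\|g\|_+$, we also obtain, with $K_1=2\sqrt{2K}$,

$$2|\langle W,g\rangle|\le\tfrac12V_n(g)+8\tau+K_1\tau\,\Omega(g). \tag{S7}$$

**Proof of Theorem 4.1.** Let $\Delta=\hat g-g_0$. Compare criterion (3) at $\hat g$ and at $g_0$. By (S3), (S7) and $J(\hat g)\ge J(\Delta)/2-J(g_0)$,

$$\tfrac12V_n(\Delta)+\tfrac\lambda2J(\Delta)\le8\tau+K_1\tau J(\Delta)^{1/2}+2\lambda J(g_0).$$

The middle term on the right is at most $\lambda J(\Delta)/4+K_1^2\tau^2/\lambda$. Hence $(V_n+\lambda J)(\Delta)\le C\lambda(1+\tau/\lambda)^2$. By (S6), $(V+\lambda J)(\Delta)\le C(1+\tau/\lambda)(V_n+\lambda J)(\Delta)$, and the theorem follows. ∎

**Proof of Theorem 4.2.** Let $\Delta=\check g-g_0$. The same comparison, now with $J^*(\check g)\ge J^*(\Delta)-J^*(g_0)$, gives

$$\tfrac12V_n(\Delta)+(\lambda-K_1\tau)J^*(\Delta)\le8\tau+2\lambda J^*(g_0).$$

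If $\lambda\ge(2K_1+1)\tau$, then $V_n(\Delta)\le C\lambda$ and $J^*(\Delta)\le C$. Inequality (S6) gives $V(\Delta)\le C\lambda$. ∎

**Proof of Corollary 4.1.** (a) Let $\mathcal N_0=\{g\in\mathcal N:V(g)=0\}$. This space is finite dimensional, so almost surely $V_n$ and $\langle W,\cdot\rangle$ vanish on it. The form $V$ is positive definite on $\mathcal N\ominus\mathcal N_0$, so Condition 2 holds on $\mathcal N_0^\perp$ for some $K$. The outer inequality of (S6) and inequality (S7) are unchanged when an element of $\mathcal N_0$ is added to $g$. They therefore hold on all of $\mathcal M$, and they are all that the two proofs need.

(b) The ordinary Cauchy–Schwarz inequality gives $\|\int\xi\phi_t\,dt\|_-^2\le\int\xi^2dt\int\|\phi_t\|_-^2dt$. Using it in place of (S4) yields $E(Z_1^2+Z_2^2)\le CN^\bullet/n$ for any $\mu$. Since $J\le C\|\cdot\|^2$, the min–max principle shows that the $k$th eigenvalue of $\Gamma$ is $O(k^{-r})$. Hence $N^\bullet\le C\mu^{-1/r}$, and Lemma S3 also holds with $\mu=n^{-r/(r+1)}$. The remaining arguments are unchanged. ∎

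**Proof of the upper bound in Theorem 4.3.** Let $\tilde g$ minimize $\ell_n$ over $\|g\|\le b$, and put $\Delta=\tilde g-g_0$. Then $\|\Delta\|\le2b$, and $V_n(\Delta)\le2Z_1\|\Delta\|_+$ by (S3). Substituting in (S5) gives

$$V(\Delta)\le\|\Delta\|_+^2\le16Z_1^2+8b^2(2\mu+Z_2^2).$$

Take expectations and apply Lemma S3. ∎

### S4. Proof of the Lower Bounds

**Lemma S4.** Let $B\in\mathcal B$, and let $A$ be $A_B$ or $A_B\setminus\{1\}$. Let $h\ge0$ be an integer, with $h=0$ if $A$ is empty. There are a law of $X$ and a subspace $\mathcal G\subset\mathcal H_B$ of dimension $d\asymp2^h(h+1)^{\nu-1}$ such that

$$\|g\|^2\le C2^{2\alpha h}(h+1)^\chi V(g),\qquad g\in\mathcal G. \tag{S8}$$

For empty $A$, these statements mean $d=1$ and $\|g\|^2\le CV(g)$.

If $1\notin A$, then on $\mathcal G$ we also have $Lg(X,t)=\beta_X(t)H_g(X)$, where $\beta_X$ does not depend on $g$, $|\beta_X|\le C$ and $\int\beta_X^2\ge c$.

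*Proof.*

*The subspace.* Put $I_1=I_3=(1/8,1/4)$ and $I_4=(3/4,1)$. Take compactly supported orthonormal wavelets of regularity above $\max_km_k$. They integrate to zero. A finite combination with coefficients $c_i$ at levels $l_i\ge0$ has squared $H^{m_k}(\mathbb R)$ norm at most $C\sum2^{2m_kl_i}c_i^2$ (Daubechies 1992, Chapter 9).

For $k\in A_B\setminus\{2\}$, let $\mathcal G_{k,u}$ be spanned by $2^u$ wavelets of level $u+u_0$ supported in $I_k$, where $u_0$ is a large fixed integer. These functions lie in $\mathcal H_k^{(2)}$.

If $2\in A_B$, choose $\varphi\in C^\infty$ with compact support in $(0,1/2)\cup(1/2,1)$ and $\int_0^{1/2}\varphi=-\int_{1/2}^1\varphi\ne0$. Let $\mathcal G_{2,u}\subset\mathcal H_2^{(2)}$ be spanned by

$$\varphi(2^{u+1}(s-\tfrac12)-i),\qquad0\le i<2^u.$$

The supports are disjoint, so $\|f\|\le C2^{m_2u}\|f\|_{L^2}$ on $\mathcal G_{2,u}$. This is immediate for integer orders and follows by interpolation for the others.

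For $k\notin A_B$, let $\mathcal G_{k,0}=\mathcal H_k^{(B_k)}$, spanned by $1$ or $y-1/2$.

Let $\mathcal U$ be the set of $\mathbf u$ with $|\mathbf u|=h$ and $u_k=0$ outside $A^*$; for empty $A$, take $\mathcal U=\{\mathbf 0\}$. Put

$$\mathcal G=\sum_{\mathbf u\in\mathcal U}\bigotimes_k\mathcal G_{k,u_k}.$$

Each $g\in\mathcal G$ has a unique representation

$$g=\sum_\iota f_\iota(s)\,b_{1\iota}(t)\,b_{3\iota}(x)\,b_{4\iota}(z),$$

where $\iota$ runs over distinct triples of spanning functions. The constraint $|\mathbf u|=h$ places each $f_\iota$ in a single space $\mathcal G_{2,u(\iota)}$. Thus $d=2^h|\mathcal U|\asymp2^h(h+1)^{\nu-1}$. On $\mathcal U$ we have $2\mathbf m\cdot\mathbf u=2\alpha h-u_2$, so the norm bounds above give

$$\|g\|^2\le C2^{2\alpha h}S(g),\qquad S(g)=\sum_\iota2^{-u(\iota)}\|f_\iota\|_{L^2}^2 .$$

For (S8), it remains to find a law with $V(g)\ge c(h+1)^{-\chi}S(g)$.

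*The law of $X$.* On $[0,1/2)$ let $X(t)=U$, with $U$ uniform on $I_3$. For $t<1/2$,

$$Lg(X,t)=\sum_\iota b_{1\iota}(t)\,b_{3\iota}(U)\,M_\iota,\qquad M_\iota=\int_0^1f_\iota(s)\,b_{4\iota}(X(s))\,ds .$$

We bound $V$ below by its integral over $t<1/2$. Distinct functions $b_1$ are orthogonal on $[0,1/2)$, and distinct functions $b_3$ are orthogonal under the law of $U$. Their norms are bounded below. On $[1/2,1]$ we define $X$ independently of $U$, in three cases.

*Case 1: $2\in A_B$.* Draw $\tilde u$ uniformly from $\{u_2:\mathbf u\in\mathcal U\}$, a set with $(h+1)^\chi$ elements. Divide $[1/2,1]$ into $2^{\tilde u+1}$ equal cells $I$. On each cell let $X$ take an independent value $Z_I$, uniform on $I_4$. Since $f_\iota$ is supported in $[1/2,1]$ and integrates to zero,

$$M_\iota=\sum_I\Big(\int_If_\iota\Big)\{b_{4\iota}(Z_I)-Eb_{4\iota}(Z_I)\}.$$

Given $\tilde u$, the centered variables are uncorrelated across cells and across distinct $b_4$. Their variances are bounded below, because $B_2=2$ implies $B_4\ne0$. Hence

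$$V(g)\ge c\sum_\iota E\sum_I\Big(\int_If_\iota\Big)^2 .$$

With probability $(h+1)^{-\chi}$ we have $\tilde u=u(\iota)$. Each translate of $\varphi$ then occupies exactly two cells, and the inner sum is a fixed positive multiple of $2^{-u(\iota)}\|f_\iota\|_{L^2}^2$. This gives the required bound.

*Case 2: $2\notin A_B$ and $4\in A_B$.* Let $X=Z$ on $[1/2,1]$, with $Z$ uniform on $I_4$. Since $b_{4\iota}(U)=0$, we have $M_\iota=b_{4\iota}(Z)\int_{1/2}^1f_\iota$. The function $f_\iota$ is a multiple of $1$ or of $s-1/2$, so $|\int_{1/2}^1f_\iota|\ge c\|f_\iota\|_{L^2}$. Orthogonality gives $V(g)\ge cS(g)$.

*Case 3: $2,4\notin A_B$.* Let $X=1$ on $[1/2,1]$. For $(B_2,B_4)=(0,0)$, $(0,1)$ and $(1,1)$, the variable $M_\iota$ is the coefficient of $f_\iota$ times $1$, $U/2$ and $(1-U)/8$, respectively. This common factor is at least $1/16$, so again $V(g)\ge cS(g)$.

*The factorization.* If $1\notin A$, there is only one function $b_1$. Put $H_g(X)=\sum_\iota b_{3\iota}(U)M_\iota$. Then $Lg=\beta_XH_g$, where for $B_3=0,1,2$ the function $\beta_X(t)$ is, respectively,

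$$b_1(t),\qquad b_1(t)\frac{X(t)-1/2}{U-1/2},\qquad b_1(t)1\{t<1/2\}.$$

Each of these is bounded and equals $b_1$ on $[0,1/2)$. ∎

**Proof of the lower bounds in Theorem 4.3.** Fix $B\in\mathcal B$. It suffices to prove the probability bound with $\psi_A(N)$ in place of $R_{n,p}$ in the two settings below. In each we use the law and the subspace from Lemma S4.

(i) $A=A_B\setminus\{1\}$ and $N=n$. Take $e_{ij}=0$ and $\epsilon_i(t)=c\sigma\xi_i\beta_{X_i}(t)$, with independent standard normal $\xi_i$ and $c$ small enough for Condition 1. Rank one errors are used in the same way by Lian (2015). For $g_0=g\in\mathcal G$, the data are functions of the sampling times and the pairs $(X_i,H_g(X_i)+c\sigma\xi_i)$. The Kullback–Leibler divergence between $g$ and $g'$ is therefore at most $CnEH_{g-g'}^2\le CNV(g-g')$.

(ii) $A=A_B$ and $N=np<\infty$. Take $\epsilon_i=0$ and normal $e_{ij}$ with variance $\sigma^2$. The divergence equals $NV(g-g')/(2\sigma^2)$.

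If $A$ is nonempty, let $h$ be the largest integer with

$$2^{(2\alpha+1)h}(h+1)^{\nu-1+\chi}\le N.$$

Then $h+1\asymp\log(eN)$, and

$$\frac dN\asymp N^{-2\alpha/(2\alpha+1)}\{\log(eN)\}^{\{2\alpha(\nu-1)-\chi\}/(2\alpha+1)}=\psi_A(N).$$

If $A$ is empty, then $d/N=\psi_A(N)$ directly.

We now apply Assouad's method (Tsybakov 2009, Chapter 2). Let $g_1,\ldots,g_d$ be a $V$-orthonormal basis of $\mathcal G$, and put

$$g_\omega=(c_1/N)^{1/2}\sum_l\omega_lg_l,\qquad\omega\in\{-1,1\}^d.$$

By (S8) and the choice of $h$, $\|g_\omega\|^2\le Cc_1$. Choose $c_1$ so small that $\|g_\omega\|\le b$ and that hypotheses differing in one sign have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Given an estimator $\tilde g$, let $\tilde\omega_l$ be the sign of its $V$-inner product with $g_l$. Let $D$ be the number of $l$ with $\tilde\omega_l\ne\omega_l$. Bessel's inequality gives $V(\tilde g-g_\omega)\ge c_1D/N$.

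Under the uniform prior on $\omega$, each sign is wrong with probability at least $3/8$. Thus $ED\ge3d/8$. Since $D\le d$, it follows that $\Pr(D\ge d/8)\ge2/7$. For some $\omega$, the loss is therefore at least $c_1d/(8N)\ge c\psi_A(N)$ with probability above $1/4$. This proves the probability bound, which implies the lower bound on the expected loss. ∎

**Proof of the Remark in Section 4.4.** Enlarging $A$ never decreases the order of $\psi_A$. In the five named models, the order of (5) is therefore attained at a block with $B_1=2$. For such a block $\beta_X=b_1$ is nonrandom, so the errors are Gaussian and independent of $X$.

For equal orders and $B=(2,2,2,2)$, we have $2\notin A^*$. Then $\tilde u=0$ for every $h$ and both choices of $A$, so the law of $X$ is fixed. Its paths jump only at $1/2$ and $3/4$. Every $g\in\mathcal G$ vanishes when $t$ or $s$ lies in a fixed neighborhood of these points. The jumps can thus be smoothed without changing $Lg$. ∎

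## References

Cai, T. T., and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *The Annals of Statistics*, 39, 2330–2355.

Caponnetto, A., and De Vito, E. (2007), "Optimal Rates for the Regularized Least-Squares Algorithm," *Foundations of Computational Mathematics*, 7, 331–368.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, Philadelphia: SIAM.

Hsing, T., Huang, S.-Y., and Morimoto, T. (2026), "Function-on-Function Regression Through Separable Neural Operators," arXiv:2608.19070.

Janz, D., Akhavan, A., and Tsybakov, A. B. (2026), "Maximum Effective Dimension and Information Gain," arXiv:2608.24450.

Lian, H. (2015), "Minimax Prediction for Functional Linear Regression with Functional Responses in Reproducing Kernel Hilbert Spaces," *Journal of Multivariate Analysis*, 140, 395–402.

Lin, Y. (2000), "Tensor Product Space ANOVA Models," *The Annals of Statistics*, 28, 734–755.

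Lin, Y., and Zhang, H. H. (2006), "Component Selection and Smoothing in Multivariate Nonparametric Regression," *The Annals of Statistics*, 34, 2272–2297.

Reimherr, M., Sriperumbudur, B., and Taoufik, B. (2018), "Optimal Prediction for Additive Function-on-Function Regression," *Electronic Journal of Statistics*, 12, 4571–4601.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, X., and Ruppert, D. (2015), "Optimal Prediction in an Additive Functional Model," *Statistica Sinica*, 25, 567–589.

Wang, Z., Dong, H., Ma, P., and Wang, Y. (2022), "Estimation and Model Selection for Nonparametric Function-on-Function Regression," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2022.2037434.

Yan, S., and Yao, F. (2026), "Functional Linear Regression from Sparse to Dense Designs: A Pooling-Ridge Method and Minimax Optimality," arXiv:2608.25468.
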